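# Signature Features Attain the Optimal Worst-Case Rate Among Polynomial Features of the Same Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-$N$ signatures over subpaths of equal length give $n$ features which determine the solution of a controlled differential equation with error $O(n^{-N})$, uniformly over paths of bounded length. These features are polynomials of degree at most $N$ in the path. So are many alternatives, including level-$N$ signatures over overlapping windows or of linearly filtered paths, and Volterra functionals of order $N$ with arbitrary kernels.

We prove that no such alternative has a better rate. Consider a linear or smooth bounded equation with a Lie bracket of length $N+1$ that is nonzero at the initial point. Then any $n$ polynomial features of degree at most $N$, followed by an arbitrary read-out, have worst-case error at least $cn^{-N}$. The features may be designed for the equation, may depend on the running length of the path, and may be chosen adaptively in any fixed number of rounds. For such smooth bounded equations on an $\alpha$-Hölder rough path ball, with $1/(N+1)<\alpha<1$, the optimal rate is $n^{1-(N+1)\alpha}$, and signatures again attain it. We do not determine the optimal constants.

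## 1 Introduction

The iterated integrals of a path, collected in its signature, govern the way in which the path drives a differential equation. This is one reason for using them as features of streamed data. In practice the path is cut into $m$ pieces, and the first $N$ levels of the log signature are recorded on each piece.

The dissertation [Oxf24] asked how the level and the pieces should be chosen to keep the feature set small. It judged a feature set by the worst-case error with which it determines solutions of linear controlled differential equations (CDEs). It showed that an upper bound for this error is minimised by pieces of equal 1-variation. Ferrucci, Perrée and Lyons [FPL26] gave a closed-form bound, showed that it is sharp for the Euler scheme, and optimised it over $N$ and $m$. For fixed $N$, a total of $n$ features gives error $O(n^{-N})$.

These results leave open whether a different construction could do much better. One could use the windows and linear augmentations compared in [Mor+20], learn the kernels of the iterated integrals, or tailor everything to one equation. What such constructions share with the level-$N$ signature is that each feature is a polynomial of degree at most $N$ in the path.

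Lower bounds are known for linear observations. Clark and Cameron [CC80] treated samples of Brownian motion, and Dickinson [Dic07] treated more general linear functionals of it. In the worst-case setting, Gusev, Romanenkova and Zaytsev [GRZ26] proved that $n$ adaptively chosen samples of a planar Lipschitz path leave an error of order $n^{-1}$ for nondegenerate equations. We know of no published worst-case lower bound covering general features of degree two or more.

We prove such a bound in every degree. Let $\mathcal E_{N,R}(n)$ be the least error, in the sense of [Oxf24], of $n$ features of degree at most $N$ chosen in $R$ adaptive rounds. The paths lie in $\mathbb R^d$, $d\ge2$, and have length at most $L$. The linear vector fields have norm at most $r$. We show that

$$
(\eta^3rL)^{N+1}\,n^{-N}\;\le\;\mathcal E_{N,R}(n)\;\le\;\frac{e^{rL}(rL)^{N+1}}{(N+1)!}\Big\lfloor \frac{n}{\mathcal N_N^d}\Big\rfloor^{-N}
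\qquad(n\ge \mathcal N_N^d). \tag{1}
$$

Here $\mathcal N_N^d$ is the dimension of the truncated log signature, and $1/\eta$ is polynomial in $N$ for fixed $R$. The lower bound is the new part. A lower bound of the same order in $n$ holds separately for every linear or smooth bounded equation with a bracket of length $N+1$ that is nonzero at the initial point. There is also a version for rough drivers.

The usual topological lower bounds for continuous features [DHM89] cannot prove this, since our hard equation is solved exactly by $N+1$ features of degree $N+1$. The proof must detect the degree. It rests on a theorem about real polynomials: for fixed $N$ and $R$, approximating $x_1^{N+1}+\dots+x_M^{N+1}$ on $[-1,1]^M$ to within a small multiple of $M$ takes a number of lower-degree features proportional to $M$.

Section 2 collects the background on signatures, and Section 3 defines the feature sets. Section 4 proves the theorem on power sums, and Section 5 applies it to CDEs. Section 6 discusses what remains open.

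## 2 Path signatures

The material in this section is standard; see [LCL07; FV10]. Throughout, $d\ge2$. Path values, states and tensors carry the $\ell^1$ norm of their coordinates.

### 2.1 Signatures and controlled differential equations

Let $\mathcal V^1$ be the vector space of continuous bounded variation paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$. The *running length* of $X$ is the function $\ell_X(t)=\|X\|_{1,[0,t]}$. Level $j$ of the signature is

$$
S^j(X)_{s,t}=\int_{s<t_1<\dots<t_j<t}dX_{t_1}\otimes\dots\otimes dX_{t_j}.
$$

We write $S^w$ for the coordinate indexed by a word $w$, and $S^{(N)}$ for the truncation at level $N$. We omit the interval when it is $[0,1]$.

We use Chen's identity $S(X)_{s,u}=S(X)_{s,t}\otimes S(X)_{t,u}$ and the bound $\|S^j(X)_{s,t}\|\le\|X\|_{1,[s,t]}^j/j!$. The truncated log signature carries the same information as $S^{(N)}$ and has $\mathcal N_N^d\le2d^N$ coordinates.

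**Definition 2.1 (Equations).** We consider CDEs

$$
dY_t=\sum_{i=1}^dV_i(Y_t)\,dX^i_t,\qquad Y_0=y_0,
$$

on a finite-dimensional space, with solution map $f(X)=Y_1$. The equation is *linear* if $V_i(y)=A_iy$, and then $\|A\|=\max_i\|A_i\|$. It is *smooth bounded* if the $V_i$ and all their derivatives are bounded. All equations below are of one of these two kinds.

**Definition 2.2 (Classes of paths).** Let $\mathcal B_L$ be the set of $X\in\mathcal V^1$ of length at most $L$. For $0<\alpha<1$, let $\mathcal H_\alpha$ be the set of $X\in\mathcal V^1$ such that

$$
\|S^j(X)_{s,t}\|\le(t-s)^{j\alpha}\qquad(s<t,\ 1\le j\le\lfloor1/\alpha\rfloor).
$$

**Lemma 2.3.** *If paths with a common Lipschitz constant converge uniformly, then the solutions which they drive converge uniformly to the solution driven by the limit.*

*Proof.* By Grönwall's inequality, the solutions are uniformly bounded and have a common Lipschitz constant. The derivatives of the drivers converge weak-* in $L^\infty$. Hence every uniform limit point of the solutions satisfies the limiting equation. The Arzelà–Ascoli theorem and uniqueness give the result. ∎

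### 2.2 The step-$N$ Euler scheme

**Proposition 2.4 (Upper bounds).** *The level-$N$ log signatures over $m$ subintervals determine $f(X)$ to within the following errors, where $C$ does not depend on $m$ or $X$.*

1. *For a linear equation with $\|A\|\le r$ and $\|y_0\|\le1$, for $X\in\mathcal B_L$ and pieces of equal 1-variation: $e^{rL}(rL)^{N+1}/((N+1)!\,m^N)$.*
2. *For a smooth bounded equation, for $X\in\mathcal B_L$ and pieces of equal 1-variation: $Cm^{-N}$.*
3. *For a smooth bounded equation, for $X\in\mathcal H_\alpha$ with $\alpha>1/(N+1)$ and pieces of equal duration: $Cm^{1-(N+1)\alpha}$.*

*Proof.* For part 1 we follow [FPL26, Theorem 1.3]. Put $a=rL/m$. On each piece, the solution operator is a series whose $j$th term is a linear function of $S^j$ and has norm at most $a^j/j!$. The operator and its truncation at level $N$ both have norm at most $e^a$. They differ by at most $e^aa^{N+1}/(N+1)!$. Telescoping the product of the $m$ operators gives the bound.

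Parts 2 and 3 follow from [FV10, Theorem 10.30]. For $1\le p<N+1$, that theorem bounds the error of the step-$N$ Euler scheme by $C\sum_i\omega(t_{i-1},t_i)^{(N+1)/p}$. Here $\omega$ is the $p$th power of the homogeneous $p$-variation of $S^{(\lfloor p\rfloor)}(X)$, and $C$ depends on $X$ only through a bound on $\omega(0,1)$. Take $p=1$ for part 2. For part 3 take $p=1/\alpha$, so that $\omega(s,t)\le C'(t-s)$ on $\mathcal H_\alpha$. ∎

### 2.3 Commutator loops

The basis vectors $e_i$ are the *brackets* of length 1. If $P,P'$ are brackets of lengths $a,b$, then $[P,P']=P\otimes P'-P'\otimes P$ is a bracket of length $a+b$. Replacing each $e_i$ by $V_i$ gives a Lie bracket of vector fields, denoted $V_P$.

**Lemma 2.5.** *For every bracket $P$ of length $k\ge2$ there is a closed piecewise linear path $\gamma$ with*

$$
S^j(\gamma)=0\quad(1\le j<k),\qquad S^k(\gamma)=P. \tag{2}
$$

*For every $k\ge2$ there is a nonzero bracket in $e_1,e_2$ for which $\gamma$ lies in their span and has length at most $k^3$.*

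*Proof.* Represent $e_i$ by a unit segment. Suppose two paths have signatures $g=1+P+\cdots$ and $g'=1+P'+\cdots$, where the dots denote higher levels. Their commutator has signature

$$
gg'g^{-1}g'^{-1}=1+(gg'-g'g)g^{-1}g'^{-1}=1+[P,P']+\cdots.
$$

Its length is twice the sum of their lengths. This proves (2) by induction.

For the second claim, take $P_1=e_1$ and $P_2=[e_1,e_2]$. For $k\ge3$ write $k=a+b$ with $1\le a<b\le a+2$, and put $P_k=[P_a,P_b]$. Subalgebras of a free Lie algebra are free [Reu93, Chapter 2], so linearly independent Lie polynomials do not commute. Hence $P_k\ne0$. Finally, $b\le3a$ implies $2(a^3+b^3)\le(a+b)^3$, which gives the length bound by induction. ∎

## 3 Polynomial features

### 3.1 Feature maps

**Definition 3.1 (Polynomial feature).** A function $F:\mathcal V^1\to\mathbb R$ is a *polynomial feature of degree at most $N$* if its restriction to every finite-dimensional affine subspace is a polynomial of degree at most $N$.

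No continuity or bound on the coefficients is required. The class contains the signature and log signature coordinates of level at most $N$, over any window and after any affine transformation of the path. It also contains all linear combinations of integrals

$$
\int_{[0,1]^j}\varphi(t_1,\dots,t_j)\,dX^{i_1}_{t_1}\cdots dX^{i_j}_{t_j},\qquad j\le N,
$$

with bounded measurable kernels $\varphi$.

The equal 1-variation split selects its windows after looking at the path, so we allow the choice of features to depend on the data.

**Definition 3.2 (Feature map).** A *feature map of degree $N$ and size $n$* is a map $\mathrm{Feat}(X)=(v_1,\dots,v_n)$ computed successively by $v_i=F_i(X)$. Each $F_i$ is a polynomial feature of degree at most $N$, selected by an arbitrary deterministic rule from $\ell_X$ and $v_1,\dots,v_{i-1}$.

The map has *$R$ rounds* if $\{1,\dots,n\}$ is divided into $R$ fixed consecutive blocks, possibly empty, with the following property. Once $\ell_X$ and the values in the earlier blocks are given, the features selected in the next block span one of at most $2^n$ linear spaces.

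**Example 3.3.** Any fixed list of features has one round. So do signatures over the equal 1-variation split. Repeated bisection of intervals, guided by the log signatures already recorded, also has one round, because $m$ bisections produce one of at most $4^m$ trees.

With two rounds, one can compute any list of features and then choose new windows, projections and kernels as arbitrary functions of their exact values.

### 3.2 The trade-off between degree and feature size

For a class of paths $\mathcal B$, put

$$
\mathrm{err}(\mathrm{Feat},f,\mathcal B)=\inf_g\,\sup_{X\in\mathcal B}\|f(X)-g(\mathrm{Feat}(X))\|,
$$

where the read-out $g$ is an arbitrary function. If $X,X'\in\mathcal B$ have the same features, then

$$
\mathrm{err}(\mathrm{Feat},f,\mathcal B)\ge\tfrac12\|f(X)-f(X')\|. \tag{3}
$$

**Definition 3.4.** For fixed $d,r,L$, let

$$
\mathcal E_{N,R}(n)=\inf_{\mathrm{Feat}}\,\sup_f\,\mathrm{err}(\mathrm{Feat},f,\mathcal B_L).
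$$

The infimum is over feature maps of degree $N$ and size $n$ with $R$ rounds. The supremum is over linear equations of any dimension with $\|A\|\le r$ and $\|y_0\|\le1$.

The inner supremum is the measure of expressivity in [Oxf24, equation (15)]. Proposition 2.4 gives the upper bound in (1).

## 4 Level sets of polynomial features

The new results start here. In this section the inputs are points of $[-1,1]^M$. Feature maps are defined as in Definition 3.2, using ordinary polynomials and omitting the running length. We seek two points with the same features and very different values of $\sum_jx_j^{N+1}$.

If the power sum were nearly constant on each level set of the features, then Lagrange multipliers would make its gradient, which has degree $N$, close to a combination of gradients of degree $N-1$. This would hold only at special points, and with multipliers of uncontrolled size. We first prove a lemma which excludes even this.

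### 4.1 A counting lemma

The proof lowers the degrees of many independent functions and then counts dimensions. This idea appears in Smolensky's circuit lower bounds [Smo87], and is related to the determinant method [BP89] and to shifted partial derivatives [Kay12]. Gradients are also the standard tool for showing that a polynomial is not exactly expressible through few polynomials of lower degree; see [AH20].

Let $T_q$ and $U_q$ be the Chebyshev polynomials of the first and second kinds, with $U_{-1}=0$ and $U_{-q}=-U_{q-2}$. If $u=(\xi+\xi^{-1})/2$, then

$$
U_q(u)=\xi^q+\xi^{q-2}+\dots+\xi^{-q}\quad(q\ge0),\qquad
\xi^q=U_{q-1}(u)\,\xi-U_{q-2}(u)\quad(q\in\mathbb Z). \tag{4}
$$

**Lemma 4.1.** *Let $1\le N\le D$ and $1\le s\le M$ be integers, let $0<\kappa\le1$, and suppose that*

$$
\Big(\frac{D}{N-1/2}\Big)^s\ge\binom Ms e^{\kappa M}. \tag{5}
$$

*Put $h=\kappa/(100D)$, and suppose that $0<\sigma\le h^{20}$ and $1\le n\le\sigma M$. Let $\mathcal G$ be a union of at most $2^n$ linear spaces, each of dimension at most $n$, of polynomial maps $\mathbb R^M\to\mathbb R^M$ of degree at most $N-1$.*

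*Then some $y\in[-1,1]^M$ has the following property. Let $G\in\mathcal G$, and let $x\in\mathbb R^M$ satisfy $|x_j-y_j|\le\sigma$ for all but at most $\sigma M$ indices. Then fewer than $s$ indices $j$ satisfy both*

$$
|x_j-y_j|\le\sigma\qquad\text{and}\qquad|G_j(x)-T_D(y_j)|\le\sigma. \tag{6}
$$

*Proof.* Put $K=\lceil h^{-2}\rceil$ and $m_0=\lceil h^2M\rceil$. Since $h\le1/(100D)$ and $M\ge h^{-20}$, we have

$$
2D\le K\le2h^{-2},\qquad(2K+1)D\le h^{-3},\qquad\sigma M\le m_0\le2h^2M.
$$

We shall use the estimates

$$
\sum_{i\le m_0}\binom Mih^{-3i}\le h^{-4m_0}(1+h)^M\le e^{2hM}, \tag{7}
$$

$$
\binom{KM+n}{n}\le e^{h^4KM}(1-e^{-h^4})^{-n}\le e^{hM}. \tag{8}
$$

The first inequality in (8) follows by giving each monomial of degree $i$ in $n$ variables the weight $e^{-h^4i}$. Also, each of $2^n$, $(3/h)^{\sigma M}$ and $2/(1-e^{-h})$ is at most $e^{hM}$.

*Step 1: fixing the discrete choices.* Suppose that no $y$ has the property. Take an integer $H>2(K+1)D$, and give the grid

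$$
\Omega=\{0,2\pi/H,\dots,2\pi(H-1)/H\}^M
$$

its uniform probability measure. For each $\theta\in\Omega$, choose $x$ and $G$ which violate the property at $y=(\cos\theta_j)_j$. Record one of the given linear spaces containing $G$, the set $I$ of indices with $|x_j-y_j|>\sigma$, and a set $J$ of $s$ indices satisfying (6). The sets $I$ and $J$ are disjoint.

By (7), these three records are constant on a set $\Theta\subseteq\Omega$ of measure

$$
\mu\ge\binom Ms^{-1}e^{-3hM}. \tag{9}
$$

We work on $\Theta$ from now on. Fix $n$ maps spanning the recorded space, and let $c=c(\theta)\in\mathbb R^n$ be coefficients of $G$ with respect to them.

*Step 2: approximating characters in one variable.* For real $u$ and $t$, the roots $\xi_\pm$ of $\xi+\xi^{-1}=2u$ satisfy

$$
|e^{it}-\xi_+|\,|e^{it}-\xi_-|=2|u-\cos t|.
$$

We can therefore write $x_j=(\zeta_j+\zeta_j^{-1})/2$ for every $j$, with $|\zeta_j-e^{i\theta_j}|\le\sqrt{2\sigma}$ when $j\notin I$. For $j\in J$ we can similarly write $G_j(x)=(\xi_j+\xi_j^{-1})/2$, with $|\xi_j-e^{iD\theta_j}|\le\sqrt{2\sigma}$.

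Give the Laurent monomial $\zeta^\beta$ the degree $|\beta|=\sum_j|\beta_j|$. Then $G_j(x)$ is linear in $c$ and has degree at most $N-1$ in $\zeta$, with coefficients independent of $\theta$.

For each $j$ we define a set of frequencies $B_j$, approximations $\Phi_{j,b}$ to $e^{ib\theta_j}$, and weights $w_j(b)$.

- If $j\in I$, let $B_j=\{0\}$, $\Phi_{j,0}=1$ and $w_j(0)=0$.
- If $j\notin I\cup J$, let $B_j=\{-K,\dots,K\}$, $\Phi_{j,b}=\zeta_j^b$ and $w_j(b)=|b|$.
- If $j\in J$, let $B_j$ consist of the integers $b=qD+p$ with $|q|\le K$ and $0\le p<D$. Put
$$
\Phi_{j,b}=\zeta_j^p\Big(U_{q-1}(G_j(x))\,\zeta_j^D-U_{q-2}(G_j(x))\Big),\qquad w_j(b)=2D+(N-1)|q|.
$$

In each case $\Phi_{j,b}$ has degree at most $w_j(b)$ in $\zeta$ and at most $K$ in $c$. We claim that the errors $E_{j,b}=e^{ib\theta_j}-\Phi_{j,b}$ satisfy

$$
|E_{j,b}|\le h^4\quad\text{on }\Theta. \tag{10}
$$

For $j\in J$, the first identity in (4) expresses $\Phi_{j,b}$ as a signed sum of at most $3K$ Laurent monomials in $\zeta_j,\xi_j$, each of degree at most $2K$. Replacing $(\zeta_j,\xi_j)$ by $(e^{i\theta_j},e^{iD\theta_j})$ changes each monomial by at most $(1+2\sqrt\sigma)^{2K}-1\le8K\sqrt\sigma$. By the second identity in (4), the sum becomes $e^{ib\theta_j}$. Hence $|E_{j,b}|\le24K^2\sqrt\sigma\le h^4$. In the other cases there is a single monomial, and (10) follows in the same way.

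*Step 3: counting dimensions.* For an integer $w\ge0$, let $B(w)$ be the set of $b\in\prod_jB_j$ with $\sum_jw_j(b_j)=w$. For $b\in B(w)$ and $\theta\in\Theta$, consider

$$
\pi(t)=\prod_{j=1}^M(\Phi_{j,b_j}+tE_{j,b_j}).
$$

Its value at $t=1$ is the character $\chi_b(\theta)=e^{ib\cdot\theta}$. On $|t|=2$, each factor has modulus at most $1+3h^4$ by (10). Cauchy's estimate shows that the coefficients of $t^i$ with $i>m_0$ have total modulus at most $2^{-m_0}e^{3h^4M}\le1/4$.

It follows that $\chi_b$ is uniformly within $1/4$ on $\Theta$ of a function in the complex span $\mathcal W_w$ of

$$
\theta\longmapsto c^{\,a}\,\zeta^\beta\prod_{j\in\Sigma}E_{j,b'_j},
\qquad |a|\le KM,\quad|\beta|\le w,\quad|\Sigma|\le m_0,\quad b'_j\in B_j.
$$

Here $a$ is a multi-index and $\Sigma\subseteq\{1,\dots,M\}$. No bound on the size of $c$ has been used. By (7) and (8),

$$
\dim\mathcal W_w\le e^{3hM}\,\#\{\beta\in\mathbb Z^M:|\beta|\le w\}.
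$$

Extend the functions in $\mathcal W_w$ by zero outside $\Theta$. The orthogonal projection of $\chi_b$ onto $\mathcal W_w$ then has squared norm at least $\mu-\mu/16\ge\mu/2$. The characters are orthonormal in $L^2(\Omega)$, so these squared norms sum to at most $\dim\mathcal W_w$. Therefore

$$
\mu\,|B(w)|\le2e^{3hM}\,\#\{\beta\in\mathbb Z^M:|\beta|\le w\}. \tag{11}
$$

*Step 4: summing over the weight.* Put

$$
z=\sum_{b\in\mathbb Z}e^{-h|b|}=\coth(h/2),\qquad z_j=\sum_{b\in B_j}e^{-hw_j(b)}.
$$

Multiplying (11) by $e^{-hw}$ and summing over $w$ gives

$$
\mu\prod_jz_j\le\frac{2e^{3hM}}{1-e^{-h}}\,z^M\le e^{4hM}z^M. \tag{12}
$$

We have $z\le2e^h/h\le3/h$. For any $\nu\ge1/2$,

$$
\sum_{|q|\le K}e^{-h\nu|q|}\ge(1-e^{-h\nu K})\coth(h\nu/2)\ge\frac{2e^{-h}}{h\nu}\ge\frac z\nu\,e^{-2h}.
$$

Taking $\nu=1$ gives $z_j\ge e^{-2h}z$ for $j\notin I\cup J$. Taking $\nu=N-1/2$ gives $z_j\ge\frac{D}{N-1/2}e^{-4hD}z$ for $j\in J$. For the at most $\sigma M$ indices in $I$, we have $z_j=1\ge hz/3$. Thus

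$$
\prod_jz_j\ge\Big(\frac D{N-1/2}\Big)^se^{-4hDM-hM}z^M.
$$

Together with (9) and (12), this yields

$$
\Big(\frac D{N-1/2}\Big)^s\le\binom Mse^{(8+4D)hM}<\binom Mse^{\kappa M},
$$

which contradicts (5). ∎

### 4.2 Moving along a level set

Level sets may be singular, so we obtain multipliers by the usual penalty method.

**Lemma 4.2.** *Let $F$ be a polynomial map on $\mathbb R^M$, let $\Pi$ be a product of compact intervals, and let $x^0\in\Pi$. Let $\Psi(x)=\sum_j\psi_j(x_j)$ be continuous. There is a sequence in $\Pi$, converging to a point at which $F=F(x^0)$, each of whose terms $x$ has the following properties.*

1. *$\Psi(x)\le\Psi(x^0)$.*
2. *For some vector $c$, we have $\psi_j'(x_j)=\partial_j(c\cdot F)(x)$ whenever $x_j$ is interior to its interval and $\psi_j$ is differentiable at $x_j$.*

*Proof.* Minimise $\Psi(x)+\Lambda|F(x)-F(x^0)|_2^2$ over $\Pi$. Comparison with $x^0$ gives property 1, and shows that $F(x)\to F(x^0)$ as $\Lambda\to\infty$. The first-order conditions give property 2 with $c=-2\Lambda(F(x)-F(x^0))$. Pass to a convergent subsequence. ∎

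Fix a feature map of degree $N$ and size $n$ on $[-1,1]^M$. A *cell after $i$ rounds* is a nonempty set consisting of all points with prescribed values in the first $i$ blocks. Suppose that $x^0$ belongs to the cell, and let $F$ list the polynomials selected for $x^0$ in those blocks. Induction on the features shows that the cell is

$$
\{x\in[-1,1]^M:F(x)=F(x^0)\},
$$

and that the same list is selected at all its points.

**Definition 4.3.** A *cube of radius $\rho$* is a translate of $[-\rho,\rho]^M$ contained in $[-1,1]^M$. A cell is *$\varepsilon$-full* in a cube $Q$ if every point of $Q$ agrees with some point of the cell in all but at most $\varepsilon M$ coordinates.

The next proposition shows that a round of features cannot make every cell small. It plays the role that Gromov's waist inequality [Gro03] plays for a single continuous map, and it can be iterated. Put

$$
\delta=(800N^2)^{-20}.
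$$

**Proposition 4.4 (One round).** *Let $0<\varepsilon\le\delta$ and $n+1\le\varepsilon^{60}M$. Suppose that a cell $\mathcal C$ is $\varepsilon^{60}$-full in a cube of radius $\rho$. Then some cell $\mathcal C'\subseteq\mathcal C$ after the next round is $\varepsilon$-full in a cube of radius $\varepsilon^{62}\rho$.*

*Proof.* Translate and rescale so that the given cube is $[-2,2]^M$. This preserves degrees. Put

$$
\sigma=\varepsilon^{60},\qquad s=\lceil\varepsilon M/4\rceil,\qquad D=\lceil32N/\varepsilon\rceil,\qquad\kappa=\varepsilon/4.
$$

Condition (5) holds because $\binom Ms\le(4e/\varepsilon)^s$ and $32>4e^2$. Also $h=\kappa/(100D)\ge\varepsilon^3$, so $\sigma\le h^{20}$.

On $\mathcal C$, the features of the next round span one of at most $2^n$ spaces. For each of these spaces, take the span of the gradients of its elements, the gradients of the earlier features, and the constant vector $\mathbf 1$. Let $\mathcal G$ be the union of these spans. Apply Lemma 4.1, with $n+1$ in place of $n$, to obtain $y$.

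Choose $x^0\in\mathcal C$ agreeing with $y$ outside a set $I$ of at most $\sigma M$ indices. Let $\mathcal C'$ be the cell of $x^0$ after the next round, and let $F$ be its list of polynomials. We claim that $\mathcal C'$ is $\varepsilon$-full in $y+[-2\varepsilon^{62},2\varepsilon^{62}]^M$. In the original coordinates this cube has the required radius.

Take $y'$ in this cube, and apply Lemma 4.2 with

$$
\Pi=\{x:\ x_j=x_j^0\ (j\in I),\ \ |x_j-y_j|\le\sigma\ (j\notin I)\},
$$

$$
\Psi(x)=\sum_{j\notin I}\big(2+T_D(y_j)\big)\,|x_j-y_j'|.
$$

The box $\Pi$ lies in the domain of the feature map, and the weights lie in $[1,3]$. Let $x$ be a term of the resulting sequence, and put $G=\nabla(c\cdot F)$. There are three kinds of index with $x_j\ne y'_j$.

- There are at most $\sigma M\le\varepsilon M/4$ indices in $I$.
- If $j\notin I$ and $|x_j-y_j|=\sigma$, then $|x_j-y'_j|\ge\sigma/2$. Since $\Psi(x)\le\Psi(x^0)\le6\varepsilon^{62}M$, there are at most $12\varepsilon^2M\le\varepsilon M/4$ such indices.
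- At every other such index, $G_j(x)=\pm(2+T_D(y_j))$. Then (6) holds for one of the two maps $\pm G-2\cdot\mathbf 1$, both of which lie in $\mathcal G$. By the choice of $y$, there are at most $2(s-1)\le\varepsilon M/2$ such indices.

Thus every term of the sequence differs from $y'$ in at most $\varepsilon M$ coordinates. So does the limit, which belongs to $\mathcal C'$. ∎

In the last round we use Lemma 4.1 with $D=N$. This is where the difference of one degree matters.

**Proposition 4.5 (The last round).** *Let $n+1\le\delta M$, and suppose that a cell $\mathcal C$ is $\delta$-full in a cube of radius $\rho$. Then some cell after the next round contains two points at which the values of $\sum_jx_j^{N+1}$ differ by at least $(\rho/4)^{N+1}\delta^3M$.*

*Proof.* Again rescale the cube to $[-2,2]^M$. Let $Z$ be a primitive of $T_N$, so that its leading coefficient is $2^{N-1}/(N+1)$. In the new coordinates, the original power sum is

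$$
\lambda\sum_jZ(x_j)+F_0(x),\qquad\lambda=(N+1)2^{1-N}(\rho/2)^{N+1}\ge(\rho/4)^{N+1}, \tag{13}
$$

where $F_0$ has degree at most $N$.

Put $\varepsilon=(16N)^{-2}$, $s=M-\lfloor\varepsilon M\rfloor$, $D=N$ and $\kappa=1/(8N)$. Then

$$
\Big(\frac N{N-1/2}\Big)^s\ge e^{M/(4N)},\qquad\binom Ms\le(e/\varepsilon)^{\varepsilon M}\le e^{2\sqrt\varepsilon M}=e^{M/(8N)}.
$$

So (5) holds, and $h^{20}=\delta$. Define $\mathcal G$ as in Proposition 4.4, with $\nabla F_0$ in place of $\mathbf 1$. Apply Lemma 4.1, with $\sigma=\delta$ and $n+1$ in place of $n$, to obtain $y$.

Choose $x^0\in\mathcal C$ agreeing with $y$ outside a set $I$ of at most $\delta M$ indices. Let $F$ consist of $F_0$ and all features selected for $x^0$ up to the end of the next round. Put $\tau=\delta/(4N^2)$, and apply Lemma 4.2 with

$$
\Pi=\{x:\ x_j=x_j^0\ (j\in I),\ \ |x_j-y_j|\le\tau\ (j\notin I)\},
$$

$$
\Psi(x)=\sum_{j\notin I}\big((x_j-y_j)^2-Z(x_j)\big).
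$$

Let $x$ be a term of the sequence, and put $G=-\nabla(c\cdot F)\in\mathcal G$. If $j\notin I$ and $|x_j-y_j|<\tau$, then

$$
G_j(x)=T_N(x_j)-2(x_j-y_j).
$$

By (4) and $T_N'=NU_{N-1}$, we have $|T_N'|\le2N^2$ on $[-1-\tau,1+\tau]$. Hence $|G_j(x)-T_N(y_j)|\le(2N^2+2)\tau\le\delta$, and $j$ satisfies (6).

There are at most $s-1$ such indices. Therefore at least

$$
M-|I|-(s-1)\ge(\varepsilon-\delta)M\ge\varepsilon M/2
$$

indices outside $I$ have $|x_j-y_j|=\tau$. The inequality $\Psi(x)\le\Psi(x^0)$ now gives

$$
\sum_jZ(x_j)-\sum_jZ(x_j^0)\ge\tau^2\varepsilon M/2\ge\delta^3M.
$$

This inequality passes to the limit of the sequence. The limit lies in the same cell as $x^0$ and has the same value of $F_0$, so (13) completes the proof. ∎

### 4.3 Power sums

Define

$$
\eta=\eta(N,R)=(800N^2)^{-20\cdot60^R}. \tag{14}
$$

**Theorem 4.6.** *Let $N,R,n\ge1$ and $M\ge n/\eta$. For every feature map on $[-1,1]^M$ of degree $N$ and size $n$ with $R$ rounds, there are points $x,x'$ with the same features such that*

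$$
\sum_{j=1}^Mx_j^{N+1}-\sum_{j=1}^M(x'_j)^{N+1}\ge\eta^{N+1}M. \tag{15}
$$

*Proof.* Put $\varepsilon_i=\delta^{60^{R-1-i}}$ for $0\le i\le R-1$. Then $\eta=\varepsilon_0^{60}$, so $n+1\le\varepsilon_0M$.

Before the first round, the only cell is $[-1,1]^M$, which is $\varepsilon_0$-full in itself. Apply Proposition 4.4 successively with $\varepsilon=\varepsilon_1,\dots,\varepsilon_{R-1}$. This gives a cell after $R-1$ rounds which is $\delta$-full in a cube of radius

$$
\rho=\prod_{i=1}^{R-1}\varepsilon_i^{62}=\delta^{62(60^{R-1}-1)/59}\ge\varepsilon_0^2.
$$

Proposition 4.5 gives two points with the same features whose power sums differ by at least $(\varepsilon_0^2/4)^{N+1}\delta^3M\ge\eta^{N+1}M$. ∎

**Remark 4.7.** Krieg, Novak and Ullrich [KNU24] showed that $\lceil\log_2M\rceil+1$ adaptive continuous measurements recover a vector in $\mathbb R^M$ to any precision. They asked what happens for smaller classes of measurements. By Theorem 4.6, polynomial measurements of bounded degree, made in a bounded number of rounds, must number at least a constant multiple of $M$.

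## 5 Approximation of solutions to CDEs

### 5.1 A family of test paths

Write $k=N+1$. Let $\gamma$ satisfy (2), and parametrise it on $[0,1]$ at constant speed $l$. Given an amplitude $a>0$ and $x\in\mathbb R^M$, define

$$
W^x_t=a\,x_j\,\gamma(Mt-j+1)\qquad\text{for }\frac{j-1}M\le t\le\frac jM.
$$

This path consists of $M$ small loops and depends linearly on $x$. By Chen's identity,

$$
S^k(W^x)=a^k\Big(\sum_jx_j^k\Big)P. \tag{16}
$$

The running length of $W^x$ reveals every $|x_j|$. We remove this information by adding a fine oscillation.

**Lemma 5.1.** *There is a sequence of affine maps $x\mapsto X^{x,p}$ from $\mathbb R^M$ to $\mathcal V^1$ with the following properties. For $x\in[-1,1]^M$, the path $X^{x,p}$ has constant speed $dalM$. As $p\to\infty$, the solution of any given equation driven by $X^{x,p}$ converges to that driven by $W^x$, uniformly in time and in $x\in[-1,1]^M$.*

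*Proof.* For $s\in\{-1,1\}^d$, let $\Gamma_s$ be the symmetric matrix with ones on the diagonal and entries $-s_is_j/(d-1)$ elsewhere. Then $\Gamma_ss=0$, and the average of $\Gamma_s$ over all $s$ is the identity.

Divide $[0,1]$ into $2^dp$ equal intervals, and let $s(t)$ cycle through the $2^d$ sign vectors on them. Define

$$
\dot X^{x,p}_t=alM\,s(t)+\Gamma_{s(t)}\dot W_t^x.
$$

For $x$ in the cube, each coordinate of the second term has modulus at most $\|\dot W^x_t\|\le alM$. So each coordinate of $\dot X^{x,p}_t$ is zero or has the sign prescribed by $s(t)$. Hence

$$
\|\dot X^{x,p}_t\|=\langle s(t),\dot X^{x,p}_t\rangle=dalM.
$$

As $p\to\infty$, the functions $s(t)$ and $\Gamma_{s(t)}$ converge weak-* to zero and to the identity. Therefore $X^{x_p,p}\to W^x$ uniformly whenever $x_p\to x$ in the cube. Lemma 2.3 and compactness of the cube finish the proof. ∎

**Corollary 5.2.** *Let $\mathrm{Feat}$ have degree $N$, size $n$ and $R$ rounds, and let $M\ge n/\eta$. For every $p$ there are $x,x'\in[-1,1]^M$ satisfying (15) such that $\mathrm{Feat}(X^{x,p})=\mathrm{Feat}(X^{x',p})$.*

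*Proof.* The paths depend affinely on $x$ and have a common running length. Thus $x\mapsto\mathrm{Feat}(X^{x,p})$ is a feature map to which Theorem 4.6 applies. ∎

### 5.2 Linear CDEs

**Theorem 5.3.** *Let $N\ge1$ and $r,L>0$. There is a linear equation on $\mathbb R^{N+2}$, with $\|A\|\le r$ and $\|y_0\|=1$, such that every feature map of degree $N$ and size $n$ with $R$ rounds satisfies*

$$
\mathrm{err}(\mathrm{Feat},f,\mathcal B_L)\ge(\eta^3rL)^{N+1}\,n^{-N},
$$

*where $\eta$ is given by (14). In particular, (1) holds.*

*Proof.* Restricting to paths in the first two coordinates, we may take $d=2$. Choose $P\ne0$ and $\gamma$ as in Lemma 2.5, with $l\le k^3$. The coordinates of $P$ are integers, so $|P^w|\ge1$ for some word $w=w_1\cdots w_k$.

Let $u_0,\dots,u_k$ be the standard basis of $\mathbb R^{k+1}$, and take $y_0=u_0$. Let $A_iu_{j-1}=ru_j$ when $w_j=i$, and let $A_i$ vanish on the other basis vectors. Then $\|A\|\le r$, and the last coordinate of $f(X)$ is $r^kS^w(X)$.

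Take $M=n/\eta$ and $a=L/(2lM)$, so that the paths of Lemma 5.1 have length $L$. Put $\Delta=(ra\eta)^kM$, and choose $p$ so large that

$$
\|f(X^{x,p})-f(W^x)\|\le\Delta/4\qquad\text{for all }x\in[-1,1]^M.
$$

Let $x,x'$ be given by Corollary 5.2. By (15) and (16), $\|f(W^x)-f(W^{x'})\|\ge\Delta$. Hence (3) gives

$$
\mathrm{err}(\mathrm{Feat},f,\mathcal B_L)\ge\frac\Delta4\ge\frac14\Big(\frac{rL\eta}{2k^3}\Big)^k\eta^Nn^{-N}\ge(\eta^3rL)^k\,n^{-N}.\qquad∎
$$

**Corollary 5.4.** *Fix $d,r,L,R$. For each fixed $N$, we have $\mathcal E_{N,R}(n)\asymp n^{-N}$ as $n\to\infty$. More generally, if $1\le N=o(\log n)$, then*

$$
\mathcal E_{N,R}(n)=n^{-(1+o(1))N}.
$$

*In both cases, level-$N$ log signatures over pieces of equal 1-variation attain the rate.*

*Proof.* Use (1), together with $\log(1/\eta)=O(\log 2N)$ and $\log\mathcal N_N^d=O(N)$. ∎

**Remark 5.5.** To reach accuracy $\epsilon$, [FPL26, Theorem 1.5 and Proposition 1.6] use the level $N^*\sim\sqrt{\log(1/\epsilon)/\log d}$ and

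$$
n\le\exp\Big((2+o(1))\sqrt{\log d\,\log(1/\epsilon)}\Big)
$$

features. Taking logarithms in Theorem 5.3 shows that, for fixed $d,r,L,R$, any feature map with this size and accuracy has degree at least $(\tfrac12-o(1))N^*$. The growth of the optimal level is therefore forced by the approximation problem, whatever read-out is used.

### 5.3 Nonlinear CDEs and rough drivers

The equation in Theorem 5.3 is not exceptional.

**Theorem 5.6.** *Fix $N,R\ge1$ and a linear or smooth bounded equation such that $V_P(y_0)\ne0$ for some bracket $P$ of length $N+1$. Fix $L>0$ and $1/(N+1)<\alpha<1$. There is $c>0$ such that every feature map of degree $N$ and size $n$ with $R$ rounds satisfies*

$$
\mathrm{err}(\mathrm{Feat},f,\mathcal B_L)\ge c\,n^{-N},\qquad
\mathrm{err}(\mathrm{Feat},f,\mathcal H_\alpha)\ge c\,n^{1-(N+1)\alpha}.
$$

*Level-$N$ log signatures over subintervals attain the first rate. For smooth bounded equations they also attain the second.*

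*Proof.* The upper bounds are Proposition 2.4. For the lower bounds, let $\gamma$ be a loop satisfying (2) for the given $P$. Choose the amplitude

$$
a=\frac L{dlM}\quad\text{for }\mathcal B_L,\qquad\qquad a=\frac1{4lM^\alpha}\quad\text{for }\mathcal H_\alpha.
$$

In both cases $a\to0$ and $Ma^k\to0$ as $M\to\infty$.

We first check that the test paths belong to the required class. For $\mathcal B_L$ this is immediate from Lemma 5.1.

For $\mathcal H_\alpha$, note that $\lfloor1/\alpha\rfloor\le N$. Up to this level, complete loops do not contribute to $S(W^x)_{s,t}$. What remains consists of at most two partial loops, of total length at most

$$
alM\min(t-s,2/M)\le\tfrac12(t-s)^\alpha.
$$

So $W^x$ satisfies the inequalities defining $\mathcal H_\alpha$ with an extra factor $1/2$.

For fixed $M$, the paths $X^{x,p}$ have a common Lipschitz constant. Since $\alpha<1$, they satisfy the defining inequalities whenever $t-s$ is below a threshold independent of $x$ and $p$. The truncated signature solves a linear equation, so Lemma 5.1 and Chen's identity give $S^j(X^{x,p})_{s,t}\to S^j(W^x)_{s,t}$ uniformly in $s,t,x$. This handles the intervals above the threshold. Hence $X^{x,p}\in\mathcal H_\alpha$ for all $x$ in the cube once $p$ is large.

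We now compute the solution. By Taylor expansion and (2), the solution driven by $u\gamma$ from a point $y$ ends at

$$
y+u^kV_P(y)+O(|u|^{k+1}),
$$

uniformly for $y$ near $y_0$ and small real $u$. At the endpoints of the $M$ loops, the state therefore stays within $O(Ma^k)$ of $y_0$. Summing over the loops gives

$$
f(W^x)=y_0+a^k\Big(\sum_jx_j^k\Big)V_P(y_0)+O\big(Ma^{k+1}+M^2a^{2k}\big),
$$

uniformly on the cube. The remainder is $o(Ma^k)$. So there is an integer $M_0$ such that, for $M\ge M_0$, every pair satisfying (15) has

$$
\|f(W^x)-f(W^{x'})\|\ge\Delta:=\tfrac12\eta^k\,\|V_P(y_0)\|\,Ma^k.
$$

Take $M=\max(M_0,n/\eta)$, and then take $p$ large. As in Theorem 5.3, Corollary 5.2 and (3) give an error of at least $\Delta/4$. Substituting the two choices of $a$ proves the bounds. ∎

It was observed in [Oxf24, Remark 5.9] that particular equations may favour particular features. For linear equations and a fixed degree, we can say exactly when knowing the equation improves the rate.

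**Corollary 5.7.** *Fix $N,R,L$ and a linear equation. Let $E$ be the smallest subspace which contains $y_0$ and is invariant under every $A_i$.*

1. *If all commutators of length $N+1$ in the $A_i$ vanish on $E$, then the $\mathcal N_N^d$ log signature coordinates over $[0,1]$ determine $f$ exactly.*
2. *Otherwise, the least error on $\mathcal B_L$ among feature maps of degree $N$ and size $n$ with $R$ rounds has exact order $n^{-N}$.*

*Proof.* In the first case, the restrictions $A_i|_E$ generate a nilpotent Lie algebra of step at most $N$. The solution therefore factors through the simply connected free nilpotent group of step $N$, and is a function of $S^{(N)}(X)$.

In the second case, consider the states reachable by piecewise linear paths of length at most $L/2$. They span $E$, as one sees by differentiating $e^{t_1A_{i_1}}\cdots e^{t_jA_{i_j}}y_0$ in $t_1,\dots,t_j$ at zero. So some bracket of length $N+1$ is nonzero at one of these states.

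Follow a fixed path to that state during $[0,1/2]$, and then follow the test paths for $\mathcal B_{L/2}$ during $[1/2,1]$. The resulting family is still affine in $x$ and has a common running length. The proof of Theorem 5.6 gives the lower bound, and Proposition 2.4 gives the upper bound. ∎

## 6 Conclusions

For the worst-case approximation of linear CDEs on paths of bounded length, the equal 1-variation split proposed in [Oxf24] has the best possible rate among features of its degree chosen in a bounded number of rounds. Other windows, linear augmentations, learned kernels and more elaborate read-outs can change the constant, but a better exponent requires a higher degree. The same is true for each linear or smooth bounded equation satisfying the bracket condition of Theorem 5.6.

The results have three limitations. First, the constants are very small and do not capture the dependence on $d$. In particular, they do not show that the factor $\mathcal N_N^d$ in (1) is necessary. Second, the constants deteriorate rapidly with the number of rounds, and we do not know whether unrestricted adaptivity can improve the rate when $N\ge2$. Third, the bounds concern worst-case approximation, and do not say which features are easiest to learn from on a given dataset.

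## References

[AH20] Tigran Ananyan and Melvin Hochster. "Small subalgebras of polynomial rings and Stillman's conjecture". In: *Journal of the American Mathematical Society* 33 (2020), pp. 291–309.

[BP89] Enrico Bombieri and Jonathan Pila. "The number of integral points on arcs and ovals". In: *Duke Mathematical Journal* 59 (1989), pp. 337–357.

[CC80] J. M. C. Clark and R. J. Cameron. "The maximum rate of convergence of discrete approximations for stochastic differential equations". In: *Stochastic Differential Systems*. Springer, 1980, pp. 162–171.

[DHM89] Ronald DeVore, Ralph Howard, and Charles Micchelli. "Optimal nonlinear approximation". In: *Manuscripta Mathematica* 63 (1989), pp. 469–478.

[Dic07] Andrew S. Dickinson. "Optimal approximation of the second iterated integral of Brownian motion". In: *Stochastic Analysis and Applications* 25 (2007), pp. 1109–1128.

[FPL26] Emilio Ferrucci, Oliver Perrée, and Terry Lyons. "Concise $(\varepsilon,r)$-representations of a path". In: *arXiv preprint arXiv:2607.26281* (2026).

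[FV10] Peter K. Friz and Nicolas B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[Gro03] Mikhail Gromov. "Isoperimetry of waists and concentration of maps". In: *Geometric and Functional Analysis* 13 (2003), pp. 178–215.

[GRZ26] Rostislav Gusev, Evgenia Romanenkova, and Alexey Zaytsev. "The information limits of neural controlled differential equations under sparse observations". In: *arXiv preprint arXiv:2611.03887* (2026).

[Kay12] Neeraj Kayal. "An exponential lower bound for the sum of powers of bounded degree polynomials". In: *Electronic Colloquium on Computational Complexity*, TR12-081 (2012).

[KNU24] David Krieg, Erich Novak, and Mario Ullrich. "How many continuous measurements are needed to learn a vector?" In: *arXiv preprint arXiv:2412.06468* (2024).

[LCL07] Terry J. Lyons, Michael Caruana, and Thierry Lévy. *Differential Equations Driven by Rough Paths*. Springer, 2007.

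[Mor+20] James Morrill et al. "A generalised signature method for multivariate time series feature extraction". In: *arXiv preprint arXiv:2006.00873* (2020).

[Oxf24] Candidate 1053510. *Efficient Path Signature Features*. Part C Mathematics dissertation, University of Oxford, 2024.

[Reu93] Christophe Reutenauer. *Free Lie Algebras*. Clarendon Press, 1993.

[Smo87] Roman Smolensky. "Algebraic methods in the theory of lower bounds for Boolean circuit complexity". In: *Proceedings of the 19th ACM Symposium on Theory of Computing*. 1987, pp. 77–82.
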